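\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nr}[1]{\left\|#1\right\|}

\begin{document}
\title[Steered extrapolation]{Extrapolation of depth $m$ matches Lanczos within
the sharp factor $1+1/m$ in exact arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines what can be achieved, in exact arithmetic, by combining
the last $m+1$ updates of the power method. For a symmetric matrix it is shown
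that $k$ almost arbitrary extrapolation steps can be followed by
$\lceil k/m\rceil$ explicitly computed ones, so that the last iterate is as
accurate as the dominant Ritz vector of $k$ Lanczos steps, up to an arbitrarily
small error. The parameters come from two inner products per step. No choice of
parameters improves the factor $1+1/m$, and neither does any deterministic
Krylov method that stores $m$ vectors. A randomized version is given for
nonsymmetric matrices. For positive semi-definite matrices, the best worst-case
convergence rate at each depth is found, and depth one with parameters in
$[-10,10]$ is shown to remove any number of clustered eigencomponents, each at a
cost logarithmic in its gap.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The power method approximates the dominant eigenvector $\varphi$ of a matrix $A$
with one stored vector and one matrix-vector product per step. Its error
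contracts by the ratio $r$ of the two largest eigenvalue moduli, so it is slow
when the leading eigenvalues cluster. Nigam and Pollock \cite{NP22} proposed to
replace each update $v_{k+1}=Ax_k$ by $(1-\gamma_k)v_{k+1}+\gamma_kv_k$. Taking
$-\gamma_k$ to be a ratio of residual norms, they obtained an error of order
$r^{k^2/2}$, for a positive semi-definite matrix and an initial vector in the
span of the two leading eigenvectors. They suggested that an extrapolation of
greater depth might suppress several components at once, and they cautioned that
extrapolation need not be competitive with subspace methods.

The aim here is to determine exactly what depth can do, and how extrapolation
compares with a method that keeps the whole Krylov space. An extrapolation has
\emph{depth} $m$ if it combines the last $m+1$ updates. The following results
are proved, all in exact arithmetic.
\begin{enumerate}
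\item For any real matrix, the multiples of the possible $N$th iterates form a
dense subset of $\spn\{A^iu_0: N/(m+1)\le i\le N\}$, where $u_0$ is the initial
vector (theorem \ref{thm:reach}).
\item The early parameters hardly matter. Suppose $k$ steps have been taken with
nonzero weights on the newest and the oldest update. Then $j=\lceil k/m\rceil$
further steps can steer the iteration arbitrarily close to the direction of
$A^jz$, for any $z$ in the Krylov space explored so far with $A^jz\neq0$. For
symmetric $A$ one can take $z$ to be the Lanczos Ritz vector, without spectral
information (theorem \ref{thm:main}). The factor $1+1/m$ is sharp. For
nonsymmetric $A$, a random sketch identifies, with high probability, a $z$ of
nearly minimal residual (theorem \ref{thm:nonsym}).
\item For positive semi-definite $A$, the Lanczos accuracy is also reached at
depth one with $|\gamma_k|\le10$, in a number of steps that depends only
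logarithmically on the gaps. For tight clusters this count is optimal up to a
constant among extrapolations of any depth with bounded cancellation (theorem
\ref{thm:bounded}).
\item With ideal parameters, the worst-case rate at depth $m$ over positive
semi-definite matrices is an explicit integral (theorem \ref{thm:rate}). At
depth one it is $1-\sqrt{3(1-r)}+O(1-r)$.
\item Every deterministic Krylov method that stores $m\le k-2$ vectors needs
$k+\lfloor(k-2)/m\rfloor$ products to match $k$ Lanczos steps in the worst case
(theorem \ref{thm:all}). Extrapolation is thus optimal to within one vector and
two products.
\end{enumerate}
These results count products and vectors of length $n$, the order of $A$. The
methods also keep a number of scalars that is polynomial in $k$ and independent
of $n$. The scalar computations involve moments and can be very ill-conditioned.
No claim of floating-point stability is made, and no numerical experiments are
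reported.

Classical vector extrapolation removes $s$ eigencomponents by combining $s+1$
power iterates \cite{Sidi08}, so its depth grows with the cluster. The momentum
method of \cite{XHDMR18} has rate $r/(1+\sqrt{1-r^2})$ when the second eigenvalue
is known. A version tuned by residual ratios appears in \cite{APZ24}, and is
compared with restarted Lanczos in \cite{BMP25}. The standard way to form a
Lanczos approximation with little storage is to run the recurrence twice, at a
cost of about $2k$ products \cite{GKL20}. Checkpoints let the second pass run in
parallel \cite[Section 6.3.1]{Chen24}, and an approximate alternative is to
compress the basis \cite{CKS26}. The analogue of two passes for extrapolation is
to learn the Ritz values from $k$ power steps and then apply them as shifts,
which takes about $(2+1/m)k$ steps. The point of theorem \ref{thm:main} is that
the steps spent on learning need not be repeated.

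Several ingredients have precedents. De Sterck, He and Krzysik \cite{DHK24}
observed that the residual polynomials of windowed Anderson acceleration contain
a growing power of the iteration matrix. This is the easy inclusion in theorem
\ref{thm:reach}. The steering step is a Euclidean algorithm of Routh type for
several polynomials, compare \cite{HKK16}. At depth one, steering is akin to
completing a Jacobi matrix from half of its entries and its spectrum
\cite{Hoch79}. The recovery of Ritz values from the inner products of another
iteration follows Golub and Kent \cite{GK89}.

Subsection \ref{subsec:alg} states the algorithms. Section \ref{sec:ideal}
describes what is possible when the parameters are chosen with full knowledge of
$A$. Section \ref{sec:main} contains the main result, which dispenses with this
knowledge. Bounded parameters are treated in section \ref{sec:bounded}, and the
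remaining optimality results in section \ref{sec:opt}.

\subsection{Extrapolation algorithms}\label{subsec:alg}
Let $A\in\R^{n\times n}$, $u_0\ne0$ and $m\ge1$. Write $(u,v)=u^Tv$, let
$\nr{\cdot}$ be the Euclidean norm, and let $\angle(u,v)\in[0,\pi/2]$ be the
angle between two lines, taken to be $\pi/2$ if a vector is zero.

\begin{algorithm}{Extrapolation of depth $m$}\label{alg:depth}
\begin{algorithmic}
\STATE{Set $x_0=x_{-1}=\dots=x_{-m}=u_0/\nr{u_0}$}
\FOR{$l=0,1,\ldots$}
\STATE{Choose real $\gamma_{l,0},\dots,\gamma_{l,m}$ with sum $1$}
\STATE{Set $y_l=\sum_{c=0}^m\gamma_{l,c}x_{l-c}$ and $u_{l+1}=Ay_l$}
\STATE{Set $h_{l+1}=\nr{u_{l+1}}$ (or $1$ if $u_{l+1}=0$) and
       $x_{l+1}=h_{l+1}^{-1}u_{l+1}$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each step costs one product, and $u_{l+1}$ is an affine combination of the
updates $Ax_l,\dots,Ax_{l-m}$. For $m=1$ and $\gamma_l=\gamma_{l,1}$, this is the
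iteration of \cite{NP22}. We have $x_l=P_l(A)x_0$, where $P_l=1$ for $l\le0$ and
\begin{equation}\label{eqn:rec}
h_{l+1}P_{l+1}(t)=t\sum_{c=0}^m\gamma_{l,c}P_{l-c}(t).
\end{equation}
Call the first $k$ steps \emph{regular} if
\begin{equation}\label{eqn:regular}
\gamma_{l,0}\ne0\ \text{ for }1\le l<k,\qquad
\gamma_{l,m}\ne0\ \text{ for }m\le l<k .
\end{equation}
An example is $\gamma_{l,0}=2$, $\gamma_{l,m}=-1$, with the other weights zero.

The next algorithm chooses the parameters so as to arrive at a prescribed
vector. For $j\ge0$ define the set of integer pairs
\[
I_j=\Big\{(i,c):\ 0\le c\le m,\ \ \frac{j+c}{m+1}\le i\le j\Big\}.
\]
A \emph{plan of length $j$} is a list of real polynomials $(q_0,\dots,q_m)$ with
$q_c\in\spn\{t^i:(i,c)\in I_j\}$. At step $l$ it \emph{represents} the vector
$\sum_cq_c(A)x_{l-c}$. Since $I_0=\{(0,0)\}$, a plan of length zero represents a
multiple of $x_l$.

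\begin{algorithm}{Steering}\label{alg:steer}
\begin{algorithmic}
\STATE{Given $x_l,\dots,x_{l-m}$, a plan $(q_0,\dots,q_m)$ of length $j$, and
       $\eta>0$}
\FOR{$i=j,j-1,\ldots,1$}
\STATE{Let $a_c$ be the coefficient of $t^i$ in $q_c$, and let
       $\sigma=\sum_ca_c$}
\STATE{If $a_m\sigma=0$ (a \emph{breakdown}), add $\pm\eta t^i$ to $q_m$ and
       update $a_m$ and $\sigma$, with the sign chosen so that $a_m\sigma\neq0$}
\STATE{Take one step of alg. \ref{alg:depth} with $\gamma_{l,c}=a_c/\sigma$}
\STATE{Replace the plan by
$\displaystyle\Big(\frac{\sigma h_{l+1}}{a_m}\,\frac{q_m}{t},\ \
q_0-\frac{a_0}{a_m}q_m,\ \dots,\ q_{m-1}-\frac{a_{m-1}}{a_m}q_m\Big)$}
\STATE{Replace $l$ by $l+1$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

A suitable sign exists at a breakdown: only the increments $-a_m$ and $-\sigma$
are forbidden, and one of them is zero.

Let $\K_k=\spn\{x_0,Ax_0,\dots,A^{k-1}x_0\}$. Whenever $A$ is assumed symmetric or
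positive semi-definite, we also assume
\begin{equation}\label{eqn:sym}
\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-\lambda_1,\qquad (u_0,\varphi)\ne0,
\end{equation}
where the $\lambda_i$ are the eigenvalues and $\varphi$ is a unit eigenvector for
$\lambda_1$. We then put $r=\max_{i>1}|\lambda_i|/\lambda_1$. If $\dim\K_k=k$, the
Lanczos method uses $k$ products to find the Ritz values $\theta_i$ of $A$ on
$\K_k$, and a unit Ritz vector $z_k$ for the largest one. We use the standard
facts \cite{Parlett98}
\begin{equation}\label{eqn:ritz}
\theta_1>\dots>\theta_k\ge\lambda_n,\qquad \theta_i\le\lambda_i,\qquad
z_k\parallel\prod_{i=2}^k(A-\theta_iI)\,x_0 .
\end{equation}
In particular $(z_k,\varphi)\ne0$, and $z_k=\pm\varphi$ if $\K_k$ is invariant.

\begin{algorithm}{Steered extrapolation for symmetric $A$}\label{alg:main}
\begin{algorithmic}
\FOR{$k=1,2,\ldots$}
\STATE{Take any regular step of alg. \ref{alg:depth}, and record
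       $(y_{k-1},u_k)$ and $(u_k,u_k)$}
\STATE{From the recorded scalars, compute $\theta_1$, the residual
       $\nr{Az_k-\theta_1z_k}$, and the polynomial $p$ of degree $k-1$ with
       $z_k=p(A)x_0$}
\STATE{Leave the loop if the residual is less than {\tt tol}}
\ENDFOR
\STATE{Set $j=\lceil k/m\rceil$, and solve $\sum_cq_cP_{k-c}=t^jp$ for a plan of
       length $j$}
\STATE{Run alg. \ref{alg:steer} and return $x_{k+j}$}
\end{algorithmic}
\end{algorithm}

\begin{remark}[On alg. \ref{alg:main}]
The vector $z_k$ is never formed, and $k$ need not be known in advance. The
simple and augmented methods of \cite{NP22} have $\gamma_l<0$ after their initial
power steps, as long as their residuals are nonzero. They are therefore regular,
if the input of the last initial power step is taken as $x_0$. Either one can
serve, unchanged, as the loop of alg. \ref{alg:main}, and both already compute
the two inner products.
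\end{remark}

\section{Motivation: idealized extrapolation}\label{sec:ideal}
To see the mechanism, let $m=1$, and normalize by a known eigenvalue
$\lambda_1=1$ in place of the $h_l$. Suppose the parameter $\gamma_1=-1$ has
already been used, so that $P_1=t$ and $P_2=2t^2-t$. If we now learn that the
other eigenvalues are $2/3$ and $3/4$, then $\gamma_2=1/7$ and $\gamma_3=-6$ give
\[
P_3=\tfrac17t^2(12t-5),\qquad P_4=t^2(3t-2)(4t-3).
\]
If we learn instead that they are $\pm\mathrm{i}/2$, then $\gamma_2=2/3$ and
$\gamma_3=-1/5$ give
\[
P_3=\tfrac13t^2(2t+1),\qquad P_4=\tfrac15t^2(4t^2+1).
\]
In both cases depth one removes two components, and the uninformed choice of
$\gamma_1$ does no harm. The factor $t^2$, however, cannot be avoided. Plans keep
track of these effects in general.

\begin{lemma}\label{lem:steer}
Let $A$ be any real matrix, and fix the iterates up to $x_l$.
\begin{enumerate}
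\item[(a)] Whatever parameters are used next, $x_{l+j}$ is represented at step
$l$ by a plan of length $j$.
\item[(b)] If a plan of length $j$ represents $w$ at step $l$, then alg.
\ref{alg:steer} produces an iterate $x_{l+j}$ and a scalar $\kappa$ with
\begin{equation}\label{eqn:err}
\kappa x_{l+j}=w+e,\qquad \nr e\le\eta\sum_{i=1}^j\nr A^i .
\end{equation}
If there is no breakdown, then $e=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The case $j=0$ is clear. By induction, $x_{l+j}$ is a combination of the
vectors $A^ix_{l+1-c}$ with $(i,c)\in I_{j-1}$. If $c\ge1$, then $(i,c-1)\in I_j$,
as required. If $c=0$, then $A^ix_{l+1}$ is a combination of the $A^{i+1}x_{l-b}$
with $0\le b\le m$, and
\[
j\ge i+1\ge\frac{j-1}{m+1}+1\ge\frac{j+b}{m+1}.
\]

(b) Consider the first pass through the loop, with $j\ge1$. Since
$(j,m)\in I_j$, the modification at a breakdown leaves a plan of length $j$. It
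changes the represented vector by $\pm\eta A^jx_{l-m}$, which has norm at most
$\eta\nr A^j$.

The replacement is a plan of length $j-1$. Indeed, the exponents in $q_m$ lie
between $(j+m)/(m+1)\ge1$ and $j$. So $q_m/t$ is a polynomial with exponents
between $(j-1)/(m+1)$ and $j-1$. For $c<m$, the coefficient of $t^j$ in
$q_c-(a_c/a_m)q_m$ vanishes. Its other exponents are at least $(j+c)/(m+1)$,
which is the bound required in position $c+1$ of a plan of length $j-1$.

The step taken satisfies $\sigma h_{l+1}x_{l+1}=A\sum_ca_cx_{l-c}$. Hence at step
$l+1$ the new plan represents
\[
\frac1{a_m}q_m(A)\sum_{c=0}^ma_cx_{l-c}
+\sum_{c=0}^{m-1}\Big(q_c-\frac{a_c}{a_m}q_m\Big)(A)\,x_{l-c}
=\sum_{c=0}^mq_c(A)x_{l-c}.
\]
So only breakdowns change the represented vector. After $j$ passes the plan has
length zero, which gives \eqref{eqn:err}.
\end{proof}

\begin{theorem}\label{thm:reach}
For any real matrix $A$, the closure of the set of scalar multiples of $x_N$,
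over all choices of parameters in alg. \ref{alg:depth}, is
\[
\LL_N=\spn\{A^ix_0:\ N/(m+1)\le i\le N\}.
\]
\end{theorem}
\begin{proof}
As $x_0=\dots=x_{-m}$, the vectors represented at step $0$ by plans of length $N$
are exactly those of $\LL_N$. Apply both parts of lemma \ref{lem:steer}, and let
$\eta\to0$.
\end{proof}

\begin{corollary}\label{cor:count}
Let $A$ be symmetric, and let $u_0=\tau\varphi+\psi_1+\dots+\psi_s$, where the
$\psi_i$ are eigenvectors for distinct nonzero subdominant eigenvalues. The angle
$\angle(x_N,\varphi)$ can be made arbitrarily small if and only if
\[
N\ge s+\lceil s/m\rceil .
\]
For smaller $N$, its infimum over all parameters tends to $\pi/2$ as $\tau\to0$.
\end{corollary}
\begin{proof}
The elements of $\LL_N$ are $A^{N-D}p(A)u_0$, with
$\deg p\le D=\lfloor mN/(m+1)\rfloor$. The stated inequality is equivalent to
$D\ge s$. If it holds, let the roots of $p$ be the $s$ subdominant eigenvalues.
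If it fails, then $p\mapsto\|A^{N-D}p(A)\sum_i\psi_i\|$ is a norm on the
polynomials of degree at most $D$. It is therefore at least
$C\lambda_1^{N-D}|p(\lambda_1)|$, with $C>0$ independent of $p$ and $\tau$. This
gives $\tan\angle(x_N,\varphi)\ge C/|\tau|$.
\end{proof}

Thus depth does not limit the number of components that can be removed. It sets
their price, which is $1+1/m$ steps each.

\section{Analysis of steered extrapolation}\label{sec:main}
In theorem \ref{thm:reach} the target is known from the start. We now show that
it may be chosen after $k$ steps. The reason is that a regular recurrence can be
solved for its oldest term, and going back $m+1$ iterates uses up only one power
of $t$.

\begin{lemma}\label{lem:late}
Let $A$ be any real matrix. Suppose the first $k\ge1$ steps are regular, and let
$j\ge k/m$. For every real polynomial $p$ of degree at most $k$, there is a plan
of length $j$ with
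\begin{equation}\label{eqn:plan}
\sum_{c=0}^mq_cP_{k-c}=t^jp .
\end{equation}
At step $k$ this plan represents $A^jp(A)x_0$.
\end{lemma}
\begin{proof}
Let $V=\spn\{t^iP_{k-c}:(i,c)\in I_j\}$. We show by induction on $c$ that
\begin{equation}\label{eqn:claim}
t^iP_{k-c}\in V\quad\text{whenever}\quad 0\le c\le k,\quad
\frac{j+c}{m+1}\le i\le j .
\end{equation}
For $c\le m$ this is the definition of $V$. For $c>m$ put $l=k-c+m$, so that
$m\le l<k$ and $\gamma_{l,m}\ne0$. Since $i\ge1$, we may multiply \eqref{eqn:rec}
by $t^{i-1}$ to get
\[
\gamma_{l,m}\,t^iP_{k-c}=h_{l+1}\,t^{i-1}P_{k-(c-m-1)}
-\sum_{b=0}^{m-1}\gamma_{l,b}\,t^iP_{k-(c-m+b)} .
\]
The pairs $(i-1,c-m-1)$ and $(i,c-m+b)$ satisfy the inequalities in
\eqref{eqn:claim}, and their second entries are less than $c$. So the right side
lies in $V$, which proves \eqref{eqn:claim}.

As $c\le k\le mj$, the exponent $i=j$ is always allowed. Hence $V$ contains
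$t^jP_0,\dots,t^jP_k$. Finally $P_1=t/h_1$, and the first condition in
\eqref{eqn:regular} gives $\deg P_l=l$ for $0\le l\le k$. So $P_0,\dots,P_k$ span
the polynomials of degree at most $k$.
\end{proof}

Equation \eqref{eqn:plan} is a linear system whose coefficients depend only on
the parameters and norms of the first $k$ steps. If $k=mj$ and $N=k+j$, the
targets in lemma \ref{lem:late} fill all of $\LL_N$. In other words, fixing the
first $mN/(m+1)$ steps in any regular way does not shrink the closure in theorem
\ref{thm:reach}. The main result follows because these same steps reveal a good
target.

\begin{theorem}\label{thm:main}
Let $A$ be symmetric, assume \eqref{eqn:sym}, and let $\dim\K_k=k$. Suppose any
$k$ regular steps of depth $m$ have been taken, and let $j=\lceil k/m\rceil$. The
parameters used so far and the numbers $(y_l,u_{l+1})$ and $(u_{l+1},u_{l+1})$,
$0\le l<k$, determine the Ritz values, the residual norm of $z_k$, and a plan of
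length $j$ that represents $A^jz_k$. With this plan, alg. \ref{alg:steer} yields
\[
\kappa x_{k+j}=A^jz_k+e,
\]
with $e$ bounded as in \eqref{eqn:err}. If there is no breakdown, then $e=0$ and
\begin{equation}\label{eqn:main}
\tan\angle(x_{k+j},\varphi)\le r^{j}\tan\angle(z_k,\varphi).
\end{equation}
In every case, \eqref{eqn:main} holds in the limit $\eta\to0$.
\end{theorem}
\begin{proof}
Let $\mu_i=(x_0,A^ix_0)$, so $\mu_0=1$. For $0\le l<k$ we have $y_l=Y_l(A)x_0$,
where $Y_l=\sum_c\gamma_{l,c}P_{l-c}$ is a known polynomial of degree exactly $l$.
By symmetry,
\[
(y_l,u_{l+1})=(x_0,AY_l(A)^2x_0),\qquad
(u_{l+1},u_{l+1})=(x_0,A^2Y_l(A)^2x_0).
\]
These are known combinations of the moments up to $\mu_{2l+1}$ and $\mu_{2l+2}$
respectively, and in each the last moment has a nonzero coefficient. So
$\mu_1,\dots,\mu_{2k}$ are found by forward substitution.

In the basis $x_0,\dots,A^{k-1}x_0$ of $\K_k$, the forms $(z,z)$, $(z,Az)$ and
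$(Az,Az)$ have the matrices $(\mu_{a+b})$, $(\mu_{a+b+1})$ and $(\mu_{a+b+2})$,
with $0\le a,b<k$. The first two determine the Ritz values and the polynomial $p$
with $z_k=p(A)x_0$. The third gives
$\nr{Az_k-\theta_1z_k}^2=\nr{Az_k}^2-\theta_1^2$. Lemma \ref{lem:late} supplies the
plan, and lemma \ref{lem:steer} gives the formula for $\kappa x_{k+j}$.

By \eqref{eqn:ritz}, $(z_k,\varphi)\ne0$, so $A^jz_k\ne0$. Multiplication by $A$
scales the component along $\varphi$ by $\lambda_1$, and the norm of the
orthogonal component by at most $r\lambda_1$. This proves \eqref{eqn:main} when
$e=0$, and the last statement follows by continuity of the angle.
\end{proof}

For the initial vectors of corollary \ref{cor:count}, Lanczos finds $\varphi$
with $k=s+1$ products. Theorem \ref{thm:main} then uses
$s+1+\lceil(s+1)/m\rceil$ steps. This is at most two more than the minimum for
parameters chosen with complete knowledge of $A$. In particular, the factor
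$1+1/m$ cannot be reduced, even if only a fixed accuracy is required.

\begin{remark}[Clusters]
Every bound on $\angle(z_k,\varphi)$ now applies to extrapolation. Let $A$ be
positive semi-definite, with all but $s<k$ of its subdominant eigenvalues in
$[0,\rho\lambda_1]$, where $0<\rho<1$. With $T_i$ the Chebyshev polynomials, and
in the same sense as \eqref{eqn:main},
\[
\sin\angle(x_{k+j},\varphi)\le
\frac{\tan\angle(u_0,\varphi)}{(1-r)^{s+1/2}\;T_{k-1-s}(2/\rho-1)} .
\]
The argument is the usual one. Let $w=g(A)u_0\in\K_k$, where $g$ is
$T_{k-1-s}(2t/(\rho\lambda_1)-1)$ times the $s$ linear factors that vanish at the
exceptional eigenvalues. Then
$\tan\angle(w,\varphi)\le(1-r)^{-s}\tan\angle(u_0,\varphi)/T_{k-1-s}(2/\rho-1)$,
and maximality of $\theta_1$ gives
$(1-r)\sin^2\angle(z_k,\varphi)\le1-\theta_1/\lambda_1\le\tan^2\angle(w,\varphi)$.
So at every depth, including depth one, a cluster of fixed size affects only the
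constant in this bound.
\end{remark}

\subsection{Nonsymmetric matrices}
Lemmas \ref{lem:steer} and \ref{lem:late} do not use symmetry. It was needed only
to learn the geometry of $\K_k$ from moments. In general this can be done with a
random sketch, as in the sketched Krylov methods of \cite{NT24}.

We use the following result of Nelson and Nguyen \cite{NN13}. Let
$S\in\R^{n_0\times n}$ have one entry $\pm1$ in each column and zeros elsewhere.
Let the row positions be uniform and pairwise independent, and let the signs be
uniform, four-wise independent, and independent of the positions. Fix a subspace
of dimension at most $D$, and $\eps,\delta\in(0,1)$. If
$n_0\ge(D^2+D)/(\delta\eps^2)$, then with probability at least $1-\delta$,
\begin{equation}\label{eqn:sketch}
(1-\eps)\nr w\le\nr{Sw}\le(1+\eps)\nr w
\end{equation}
for all $w$ in the subspace. Such a matrix is specified by two hash functions,
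and it is applied in one pass over a vector.

\begin{theorem}\label{thm:nonsym}
Let $A$ be any real matrix with $\dim\K_k=k$, and draw $S$ as above with $D=k+1$.
Take $k$ regular steps of depth $m$, and record $Sx_0,\dots,Sx_k$ along with the
parameters and norms. With probability at least $1-\delta$, these data determine
the following, as polynomials in $A$ applied to $x_0$.
\begin{enumerate}
\item[(a)] For each real $\xi$, a nonzero $z\in\K_k$ with
\[
\frac{\nr{Az-\xi z}}{\nr z}\le\Big(\frac{1+\eps}{1-\eps}\Big)^2
\min_{0\ne w\in\K_k}\frac{\nr{Aw-\xi w}}{\nr w}.
\]
\item[(b)] If $\K_k$ is invariant, an eigenvector $z$ for each real eigenvalue of
$A$ on $\K_k$.
\end{enumerate}
For any one such $z$, a further $j=\lceil k/m\rceil$ steps give
$\kappa x_{k+j}=A^jz+e$, with $e$ bounded as in \eqref{eqn:err}.
\end{theorem}
\begin{proof}
The space $\K_{k+1}$ does not depend on $S$, so \eqref{eqn:sketch} holds on it
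with probability at least $1-\delta$. Since $\deg P_l=l$, the data determine
$SA^ix_0$ for $0\le i\le k$.

For (a), minimize $\nr{S(A-\xi I)z}/\nr{Sz}$ over $\K_k$. By \eqref{eqn:sketch},
this quotient and the true one differ by a factor of at most
$(1+\eps)/(1-\eps)$ in either direction.

For (b), $S$ is injective on $\K_{k+1}=\K_k$. So the linear relation among the
$SA^ix_0$ gives the monic polynomial $\chi$ of degree $k$ with $\chi(A)x_0=0$. Its
roots are the eigenvalues of $A$ on $\K_k$. For a real root $\lambda$, take
$z=p(A)x_0$ with $p=\chi/(t-\lambda)$.

The last statement follows from lemmas \ref{lem:late} and \ref{lem:steer}.
\end{proof}

Up to $e$, the output is thus $z$ followed by $j$ power steps. In case (b), with
a nonzero eigenvalue, this is the eigenvector itself. In case (a), if $A$ is not
normal, those steps are subject to the usual transient growth of the power
method.

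\section{Bounding the extrapolation parameters}\label{sec:bounded}
The parameters of alg. \ref{alg:steer} may be large. Large parameters were
avoided in \cite{NP22}, where the choice $\gamma=-r/(1-r)$, which removes one
component in one step, was rejected as unstable. This section finds the cost of
such a restriction.

Say that a step has \emph{cancellation at most $\Gamma$} if
$\sum_c|\gamma_{l,c}|\le\Gamma\nr{y_l}$. For unit iterates, $\Gamma$ bounds the
amplification of relative errors in forming $y_l$. At depth one,
$\gamma_l\notin(0,1)$ implies $\nr{y_l}\ge1$. If also $|\gamma_l|\le10$, the
cancellation is at most $21$.

The next algorithm applies a shift $\theta>0$. It replaces one large parameter by
repeated doublings.

\begin{algorithm}{A shift with bounded parameters, at depth one}\label{alg:shift}
\begin{algorithmic}
\STATE{Take a step with $\gamma=0$, call its norm $h$, and set $\beta=h/\theta$}
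\WHILE{$|\beta-1|<1/10$}
\STATE{Take a step with $\gamma=2$, and call its norm $h'$}
\STATE{Take a step with $\gamma=1$, and call its norm $h''$}
\STATE{Replace $\beta$ by $(2\beta-1)h''/h'$}
\ENDWHILE
\STATE{Take a step with $\gamma=1/(1-\beta)$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bounded}
Let $A$ be positive semi-definite, and assume \eqref{eqn:sym}.
\begin{enumerate}
\item[(a)] Let $\dim\K_k=k$. Take $k$ power steps and compute the Ritz values from
their inner products. Then run alg. \ref{alg:shift} for each of
$\theta_2,\dots,\theta_k$, replacing it by a power step if the shift is zero. All
parameters lie in $[-10,0]\cup[1,10]$. The last iterate $x_N$ is parallel to
$A^iz_k$ for some $i\ge k$, and
\[
N\le9k+5\ln\frac1{|(x_0,\varphi)|}
+5\sum_{l=2}^k\ln\frac{\lambda_1}{\lambda_1-\theta_l}.
\]
\item[(b)] Let $u_0$ be as in corollary \ref{cor:count}, where $\psi_l$ has
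eigenvalue $r_l\lambda_1$ and $r_l\ge1/2$. If $N$ steps of any depth, each with
cancellation at most $\Gamma$, can make $\angle(x_N,\varphi)$ arbitrarily small,
then
\[
N\ge\frac1{\ln(4\Gamma)}\sum_{l=1}^s\ln\frac1{1-r_l}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The recovery of the Ritz values in theorem \ref{thm:main} used only
$\gamma_{l,0}\ne0$, so it applies to power steps. By \eqref{eqn:ritz}, the shifts
lie in $[0,\lambda_1)$.

Consider one run of alg. \ref{alg:shift}, from an iterate $x$ with
$(x,\varphi)\ne0$ to an iterate $x^+$. The number $\beta$ stays positive, and
$|\beta-1|\ge1/10$ on exit. So all parameters lie in the stated set. Each $y_l$
has norm at least one and lies in the range of $A$, so no $u_{l+1}$ vanishes.

At each test of the loop, let $a$ be the newest iterate and $b$ the previous one,
and put $w=b-\beta a$. Initially $w=(I-A/\theta)x$. One pass through the loop
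replaces $b$ by $A(2b-a)/h'$ and $a$ by $Aa/h''$. It therefore replaces $w$ by
\[
\frac{A(2b-a)-(2\beta-1)Aa}{h'}=\frac{2Aw}{h'} .
\]
The final step has $y_l=w/(1-\beta)$. So if the loop ends after $L$ passes, then
$x^+$ is parallel to $A^{L+1}(A-\theta I)x$.

Suppose a pass changes $\beta$ to $\beta'$ and is followed by another pass. Then
\[
h'=\frac{(2\beta-1)h''}{\beta'}\le\frac{1.2}{0.9}\lambda_1=\frac43\lambda_1,
\]
so $|(w,\varphi)|$ grows by a factor of at least $3/2$. Initially
$|(w,\varphi)|\ge(1-\theta/\lambda_1)|(x,\varphi)|>0$. At the start of any pass,
$\nr w\le2.1<(3/2)^2$. Hence the loop ends. Multiplication by $A$ does not
increase the angle with $\varphi$, so for $L\ge1$ the value of $w$ at the start
of the last pass gives
\begin{equation}\label{eqn:gain}
|(x^+,\varphi)|\ge(3/2)^{L-3}\,(1-\theta/\lambda_1)\,|(x,\varphi)| .
\end{equation}
This also holds for $L=0$, because $\nr{A-\theta I}\le\lambda_1$, and it holds
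with $L=0$ for a zero shift.

Let $L_l$ be the number of passes for $\theta_l$. Multiply the inequalities
\eqref{eqn:gain}, and use $|(x_k,\varphi)|\ge|(x_0,\varphi)|$ and
$|(x_N,\varphi)|\le1$, to get
\[
\ln(3/2)\sum_{l=2}^k(L_l-3)\le\ln\frac1{|(x_0,\varphi)|}
+\sum_{l=2}^k\ln\frac{\lambda_1}{\lambda_1-\theta_l}.
\]
The bound follows from $N\le k+\sum_l(2+2L_l)$ and $2/\ln(3/2)<5$. The form of
$x_N$ follows from \eqref{eqn:ritz}.

(b) Scale $A$ so that $\lambda_1=1$. Note that $\Gamma\ge1$ and
$h_{l+1}\ge\nr{y_l}/2>0$. Let $|P|_1$ be the sum of the absolute values of the
coefficients of $P$. By \eqref{eqn:rec} and induction, $|P_N|_1\le(2\Gamma)^N$.
By compactness there is a polynomial $P$ of degree at most $N$, with the same
bound, such that $P(A)x_0=\pm\varphi$. Thus $|P(1)|\ge1$ and $P(r_l)=0$ for all
$l$.

The divided difference of $P$ at $1,r_1,\dots,r_s$ equals
$P(1)/\prod_l(1-r_l)$. For $i\le N$, the divided difference of $t^i$ at these
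points of $[0,1]$ lies between $0$ and $\binom is\le2^N$. Therefore
$\prod_l(1-r_l)^{-1}\le(4\Gamma)^N$.
\end{proof}

In the setting of (b), part (a) with $k=s+1$ returns $\pm\varphi$ exactly, and its
shifts are the $r_l\lambda_1$. So for fixed $\Gamma\ge21$, and with
$|(x_0,\varphi)|$ bounded below, the number of steps needed to remove the cluster
is of order $\sum_l\ln(1/(1-r_l))$ at every depth. Part (b) also shows that the
gap-independent count of theorem \ref{thm:main} is impossible with bounded
cancellation. For comparison, the error $r^{k^2/2}$ of \cite{NP22}, obtained with
parameters of modulus at most about one, corresponds to order $(1-r)^{-1/2}$
steps for a single subdominant component and a fixed accuracy.

\section{Optimality results}\label{sec:opt}
\subsection{The best rate at a given depth}
Corollary \ref{cor:count} concerns a small number of eigenvalues. At the other
extreme, the spectrum may fill an interval. For $0<r<1$ let
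\[
E_N=\sup_{A,\,u_0}\ \inf_{\gamma}\
\frac{\tan\angle(x_N,\varphi)}{\tan\angle(u_0,\varphi)} .
\]
The supremum is over positive semi-definite matrices of any order with
$\lambda_2\le r\lambda_1$, and over $u_0$ with $0<\angle(u_0,\varphi)<\pi/2$. The
infimum is over all parameters of depth $m$, which may depend on $A$ and $u_0$.

\begin{theorem}\label{thm:rate}
Let $\omega=1/(m+1)$. Then
\[
\lim_{N\to\infty}E_N^{1/N}
=\exp\Big(-\int_r^1\sqrt{\frac{1-\omega^2t}{1-t}}\ \frac{dt}t\Big).
\]
As $r\to1$, this equals $1-2\sqrt{(1-\omega^2)(1-r)}+O(1-r)$.
\end{theorem}

Theorem \ref{thm:reach} reduces this to an extremal problem for the incomplete
polynomials of Lorentz \cite{Lor77}. The asymptotics of that problem are
classical, see Saff and Varga \cite{SV79}. The short potential-theoretic argument
is included for completeness.

\begin{proof}
Scale so that $\lambda_1=1/r$. Let $C_N$ be the minimum of $\max_{[0,1]}|P|$ over
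$P\in\spn\{t^i:\omega N\le i\le N\}$ with $P(1/r)=1$. Theorem \ref{thm:reach} gives
$E_N\le C_N$.

For a lower bound, let the subdominant eigenvalues be the $N+1$ zeros of
$T_{N+1}(2t-1)$, with equal coefficients in $u_0$. If
$P=\sum_{i\le N}b_iT_i(2t-1)$, then the mean of $P^2$ over these points is
$b_0^2+\frac12\sum_{i\ge1}b_i^2$. By the Cauchy--Schwarz inequality, this is at
least $\max_{[0,1]}P^2/(2N+1)$. Hence $E_N\ge C_N/\sqrt{2N+1}$, and it remains to
find $\lim C_N^{1/N}$.

With the principal square root, the function
\[
f(z)=\frac1z\sqrt{\frac{z-\omega^2}{z-1}}
\]
is analytic off $[\omega^2,1]$, except for a pole at $0$ with residue $\omega$.
It behaves like $1/z$ at infinity. Cauchy's formula gives
\[
f(z)=\frac\omega z+\int_{\omega^2}^1\frac{d\nu(t)}{z-t},\qquad
d\nu(t)=\frac1{\pi t}\sqrt{\frac{t-\omega^2}{1-t}}\,dt,
\]
and $\nu$ has mass $1-\omega$. Define
\[
U(z)=\omega\ln|z|+\int\ln|z-t|\,d\nu(t)-U_0,
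\]
with the constant $U_0$ chosen so that $U(1)=0$. The density of $\nu$ is in
$L^{3/2}$, so $U$ is continuous away from $0$. For $x>0$, passing to the real
axis from above gives $U(x)=\int_1^x\operatorname{Re}f(t+\mathrm{i}0)\,dt$. The
integrand is zero on $(\omega^2,1)$, and positive on $(0,\omega^2)$ and
$(1,\infty)$. Thus $U=0$ on $[\omega^2,1]$ and $U\le0$ on $[0,1]$. The substitution
$t\mapsto1/t$ shows that $U(1/r)$ is the integral in the theorem.

For an admissible $P$, the function $\ln|P|-NU$ is subharmonic off
$[\omega^2,1]$. This includes the origin, where $P$ vanishes to order at least
$\omega N$. The function is also bounded above near infinity. By the maximum
principle, its value at $1/r$ is at most $\ln\max_{[0,1]}|P|$. So
$C_N\ge e^{-NU(1/r)}$.

Conversely, let $Q_N$ be monic of degree $N$, with $\lceil\omega N\rceil$ zeros at
the origin and the others at equally spaced quantiles of $\nu$. Its normalized
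zero counting measure converges weakly to $\omega\delta_0+\nu$. Hence
$N^{-1}\ln Q_N(1/r)\to U(1/r)+U_0$. Let $t_N$ maximize $|Q_N|$ on $[0,1]$, and take
any subsequence along which $t_N\to t_*$. Bound $\ln|t_N-t|$ by the continuous
function $\ln(|t_N-t|+\eps)$, and let $N\to\infty$ and then $\eps\to0$. This gives
\[
\limsup N^{-1}\ln|Q_N(t_N)|\le U(t_*)+U_0\le U_0 .
\]
Taking $P=Q_N/Q_N(1/r)$ shows that $\limsup C_N^{1/N}\le e^{-U(1/r)}$.

The expansion as $r\to1$ holds because the integrand in the theorem is
$\sqrt{1-\omega^2}\,(1-t)^{-1/2}(1+O(1-t))$ near $t=1$.
\end{proof}

The formula interpolates between the rate $r$ of the power method at $\omega=1$
and the Chebyshev rate at $\omega=0$. The coefficient of $\sqrt{1-r}$ is $\sqrt3$
at depth one, and it increases to $2$ with the depth. For the optimally tuned
momentum method of \cite{XHDMR18} it is $\sqrt2$. As with that method, the
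parameters that attain theorem \ref{thm:rate} use spectral information.

\subsection{Comparison with other methods of limited storage}
An \emph{$M$-vector method} starts from $V_0=\spn\{u_0\}$. At step $l\ge1$ it picks
$y\in V_{l-1}$, computes $Ay$, and keeps a subspace
$V_l\subset V_{l-1}+\spn\{Ay\}$ of dimension at most $M$. Its output is a vector in
the last subspace. All choices may be arbitrary deterministic functions of $u_0$
and of the products seen so far, so scalar storage and arithmetic are free.
Restarted and two-pass Lanczos are of this type, and so is alg. \ref{alg:main},
with $M=m+1$. Methods that introduce further starting vectors or a preconditioner
are not covered.

As in the lower bounds of Nemirovsky and Yudin \cite{NY83}, the proof below hides
information where the early products cannot reach it. All the examples have
order $k$, and Lanczos solves them exactly with $k$ products.

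\begin{theorem}\label{thm:all}
Let $M\ge1$, $k\ge M+2$ and $u_0=e_1\in\R^k$.
\begin{enumerate}
\item[(a)] Let $J$ be any symmetric positive definite tridiagonal matrix of order
$k$ with nonzero off-diagonal entries, and let $A_\alpha=J+\alpha e_ke_k^T$. There
is an $\eps>0$, depending only on $J$, with the following property. Every
$M$-vector method that uses fewer than $k+\lfloor(k-2)/M\rfloor$ products returns,
for some $\alpha\in[0,1]$, a vector $x$ with $\sin\angle(x,\varphi)\ge\eps$.
\item[(b)] Let $0<\eps<1$, and let the integer $j\ge0$ satisfy
\[
(M+1)(j+1)+1<(1-\eps^2)(k-1).
\]
Every $M$-vector method that uses at most $k+j$ products returns, for some
symmetric positive definite matrix of order $k$ satisfying \eqref{eqn:sym}, a
vector $x$ with $\sin\angle(x,\varphi)>\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider any family $A_\alpha=J+\alpha e_ke_k^T$, with $J$ symmetric tridiagonal
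and with nonzero off-diagonal entries. Let $\varphi_\alpha$ be a unit eigenvector
for the largest eigenvalue. For $l\le k-1$, the $l$th product is applied to a
vector in $\spn\{e_1,\dots,e_l\}$, so it does not depend on $\alpha$. Neither does
$V=V_{k-1}$, nor the vector $y\in V$ chosen for the $k$th product. A method that
stops early can be padded with idle steps. So after $k+j$ products, the output
lies in
\[
W_\alpha=V+A_\alpha V+\dots+A_\alpha^jV+\spn\{A_\alpha^{j+1}y\}.
\]

(a) Take $j=\lfloor(k-2)/M\rfloor-1\ge0$. Then $W_\alpha$ is spanned by at most
$M(j+1)+1\le k-1$ vectors, each a polynomial in $\alpha$ of degree at most $k$. Let
$\mathcal G$ be the space of $\R^k$-valued polynomials of degree at most $k^2$. It
has dimension $k^3+k$. Orthogonality to $W_\alpha$ for all $\alpha$ imposes at most
$(k-1)(k^2+k+1)=k^3-1$ linear conditions. So some nonzero $g_*\in\mathcal G$ has
$g_*(\alpha)\perp W_\alpha$ for all $\alpha$.

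We claim that $\max_{\alpha\in[0,1]}|(g(\alpha),\varphi_\alpha)|$ defines a norm on
$\mathcal G$. The first $k-1$ rows of $(J-\lambda I)v=0$, with $v_1=1$, define a
vector polynomial $v(\lambda)$. Any eigenvector of $A_\alpha$ with eigenvalue
$\lambda$ is a multiple of $v(\lambda)$, and its last entry is nonzero. The last
row then gives $\alpha=R(\lambda)$, where
\[
R(\lambda)=-\frac{e_k^T(J-\lambda I)v(\lambda)}{v_k(\lambda)} .
\]
In particular, different $\alpha$ have different largest eigenvalues. Suppose
$(g(\alpha),\varphi_\alpha)=0$ on $[0,1]$. Then the rational function
$(g(R(\lambda)),v(\lambda))$ has infinitely many zeros, so it vanishes
identically. Hence $g(\alpha)$ is orthogonal to \emph{every} eigenvector of
$A_\alpha$, and $g=0$. This proves the claim.

By equivalence of norms, there is an $\eps>0$, depending only on $J$, such that
\[
\max_{[0,1]}|(g(\alpha),\varphi_\alpha)|\ge\eps\max_{[0,1]}\nr{g(\alpha)}
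\quad\text{for all }g\in\mathcal G .
\]
Take $g=g_*$, and a point $\alpha$ where the left side is attained. There the
distance from $\varphi_\alpha$ to $W_\alpha\subset g_*(\alpha)^\perp$ is at least
$\eps$.

(b) By induction, $A_\alpha^iw-J^iw\in\spn\{e_k,\dots,J^{i-1}e_k\}$ for every $w$.
So all the $W_\alpha$ lie in the single space
$W=W_0+\spn\{e_k,\dots,J^je_k\}$, of dimension at most $(M+1)(j+1)+1$.

For small $\delta>0$, let
\[
B=\begin{pmatrix}-\diag(\delta^2,\delta^4,\dots,\delta^{2k-2})&b\\ b^T&0
\end{pmatrix},\qquad b=(\delta,\delta^2,\dots,\delta^{k-1})^T.
\]
For $1\le l<k$, choose $\alpha_l$ so that $\delta^{2l}$ is an eigenvalue of
$B+\alpha_le_ke_k^T$. By interlacing it is the largest one. An eigenvector has
entries $2/(\delta^{l-i}+\delta^{i-l})$ for $i<k$, and last entry $2\delta^l$. It
tends to $e_l$ as $\delta\to0$.

No eigenvector of $B$ is orthogonal to $e_k$. So the Lanczos process started at
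$e_k$, with its vectors listed in reverse order, gives an orthogonal change of
basis that fixes $e_k$ and makes $B$ tridiagonal with nonzero off-diagonal
entries. Add a multiple of the identity to obtain $J$, so that all the
$A_{\alpha_l}$ are positive definite. The matrix $\Phi$ with columns
$\varphi_{\alpha_l}$ has $\nr\Phi\to1$ as $\delta\to0$. For small $\delta$,
\[
\sum_{l=1}^{k-1}\cos^2\angle(\varphi_{\alpha_l},W)\le\nr\Phi^2\dim W
<(1-\eps^2)(k-1).
\]
Hence $\sin\angle(\varphi_{\alpha_l},W)>\eps$ for some $l$.
\end{proof}

Since $\lceil k/M\rceil\le\lfloor(k-2)/M\rfloor+2$, steered extrapolation of depth
$M$ exceeds the bound in (a) by at most two products, and it stores one more
vector. In (a) the gap may be large, but $\eps$ may be very small. In (b) the
accuracy is fixed, but the gap is very small. Neither part rules out a smaller
overhead when the gap and the tolerance are both bounded below.

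\section{Conclusion}
In exact arithmetic, and up to arbitrarily small errors, $N$ steps of
extrapolation of depth $m$ amount to $\lceil N/(m+1)\rceil$ power steps together
with a freely chosen polynomial of the remaining degree. The polynomial can be
chosen late, after the iteration has gathered the information needed to choose
it well. For symmetric matrices this gives the accuracy of unrestarted Lanczos at
$1+1/m$ times its cost. In the worst case, neither other parameters nor other
$m$-vector methods improve this factor. For positive semi-definite matrices,
depth one already removes clusters of any size, even with bounded parameters. It
remains open whether the same counts can be reached by a method that is stable in
fixed precision.

\end{document}
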